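# From Infinity to Minorities: Outcome-Indistinguishable (Omni)Prediction at the Scale of Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

The Any Kernel algorithm of Dwork, Hays, Immorlica, Perdomo and Tankala makes online forecasts with $O(\sqrt T)$ outcome indistinguishability error against every test in a reproducing kernel Hilbert space (RKHS). This bound is vacuous for a group that appears in fewer than $\sqrt T$ rounds, and the algorithm can be wrong on every round of such a group.

We give a polynomial-time algorithm whose error on each group is governed by that group's own size. Tests $f$ and groups $g$ range over the RKHSs of two arbitrary bounded kernels. On a group of size $n$, the error is $O\big(\|f\|\|g\|\sqrt{n\log(eT\|g\|^2/n)}\big)$, simultaneously for all $f$, $g$ and $T$. The algorithm does not enumerate groups, calls no oracle, and needs no assumption on the dimension or spectrum of either kernel. At the cost of a further $O(\log T)$ added to the logarithmic factor, it also keeps the Any Kernel bound with its exact constant. A lower bound shows that the dependence on $n$ and $T$ is optimal, including the logarithm. We apply the result to link prediction and to omniprediction over infinite families of groups.

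## 1 Introduction

A platform that recommends professional connections needs forecasts that are valid for small communities as well as large ones. Outcome indistinguishability (OI) [DKRRY21] and multicalibration [HKRR18] express validity through tests: the residuals $y_t-p_t$ should be nearly uncorrelated with every test $f(x_t,p_t)$ in a chosen class. Dwork et al. [DHIPT24, Theorem 3.2] showed that the class can be the whole RKHS of a kernel $k$. Their Any Kernel algorithm guarantees

$$
\Big|\sum_{t=1}^T \mathbb E\,(y_t-p_t)f(x_t,p_t)\Big|\le \|f\|\sqrt{1+\sum_{t=1}^T\mathbb E\,p_t(1-p_t)\,k\big((x_t,p_t),(x_t,p_t)\big)} .\tag{1}
$$

Every round contributes to the right side of (1), including the rounds on which $f$ vanishes. A community that appears $n$ times is therefore promised an average bias of order $\sqrt T/n$. A forecaster devoted to that community alone would achieve $1/\sqrt n$.

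For an explicit list of groups, this gap can be closed by keeping track of each group separately. The appeal of kernels, however, is that they represent families that cannot be listed. This paper closes the gap for those families.

### 1.1 Our contributions and related work.

We introduce the *Any Group algorithm*. It takes a second kernel, whose RKHS describes the groups. On each group $g$, it achieves the rate that (1) would give on that group's rounds alone, up to the norm of $g$ and the square root of a logarithm. We prove that both factors are necessary. Omniprediction guarantees localize to groups in the same way.

**Comparison with previous work in algorithmic fairness.** Existing kernel forecasters [Vov07, DHIPT24, FP26a] have error bounds that grow with the full horizon. Bounds that scale with group size are known for finite families [BL20, NRRX23, AAKRZ23], most recently through second-order multicalibration [Oko26]. These algorithms enumerate the family.

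Deng, Hsu and Liu [DHL24] replace enumeration by an optimization oracle, and leave open size-dependent regret for infinite classes of groups and hypotheses. We obtain such regret for kernel classes without an oracle, but do not address their question for general classes. The reduction of Farina and Perdomo [FP26b] turns online learners into forecasters. Applying it here would first require an efficient learner with a size-dependent guarantee.

To our knowledge, ours is the first polynomial-time forecaster with a dimension-free, size-dependent guarantee for all groups in an arbitrary RKHS with bounded kernel.

**Relation to the literature on matrix methods.** Several of our tools are established.

- Forecasting against a supermartingale is the defensive forecasting method of [VTS05]. Randomizing between two nearby forecasts follows [FH21, DHIPT24].
- The trace-exponential supermartingale is Tropp's [Tro11]. Using $e^x-1-x$ to remove its dependence on dimension comes from [HKZ12, Min17].
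- Matrix exponential updates were kernelized in [KW07] and given second-order corrections in [SL14]. They were used for online matrix prediction, including cuts, in [HKS12, FRS18].

Our additions are a factorization under which the matrix variance reduces to the size of the group, a weighting of learning rates that gives the sharp logarithm at all times, and the lower bound.

**Paper organization.** Section 2 sets up the problem. Section 3 presents the algorithm, the main theorem and applications to link prediction. Section 4 treats omniprediction, and Section 5 proves the lower bounds. Appendix A states the standard facts we use.

### 1.2 Overview of technical results.

**Online outcome indistinguishability.** Our main result is the following.

**Theorem 1.1 (Informal).** *Let $k$ and $\kappa$ be kernels bounded by $1$. The Any Group algorithm runs in polynomial time. For every $T$, every $f$ in the RKHS of $k$, and every group indicator $g$ in the RKHS of $\kappa$ that is active on $n$ rounds,*

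$$
\Big|\sum_{t=1}^T\mathbb E\,(y_t-p_t)\,g(x_t,p_t)f(x_t,p_t)\Big|\le 12\,\|f\|\,\|g\|\sqrt{n\log\frac{eT\|g\|^2}{n}} .
$$

*The same holds for real-valued $g$, with the rounds weighted by $g^2$.*

The Any Kernel algorithm treats $gf$ as a vector and controls the length of a residual vector. We use the identity $gf=g\cdot(gf)$, valid for indicators, to treat the test as a rank-one bilinear form applied to a residual *operator*. A matrix potential bounds such a form by the variances of its two factors. Both factors vanish outside the group, so rounds outside it enter only through the logarithm.

**Online omniprediction results.** One sequence of forecasts then serves many decision makers, each on a group of their choice.

**Theorem 1.2 (Informal).** *A polynomial-time forecaster has regret $\widetilde O\big((1+\|h\|)\|g\|\sqrt n\big)$ simultaneously for every convex Lipschitz loss, every comparator $h$ in one RKHS, and every group $g$ in another, where $n$ is the size of $g$.*

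**Lower bounds.** Even for groups of node pairs defined by a single endpoint, every forecaster has error $\Omega(\min\{n,\sqrt{n\log(eT/n)}\})$ on some group of size at most $n$. This holds for randomized forecasters and sequences fixed in advance.

## 2 The Group-Conditional Prediction Problem

**Prediction protocol.** In round $t$, an adversary reveals $x_t\in\mathcal X$. The forecaster announces a finitely supported distribution $\Delta_t$ over forecasts $p_t\in[0,1]$. The adversary then chooses $y_t\in\{0,1\}$, knowing $\Delta_t$ and the history. In link prediction, $x_t=(i_t,j_t,G_t)$ consists of two nodes and the current graph, and $y_t$ records whether the nodes are linked at the next step.

**Notation.** Write $z=(x,p)$ and $z_t=(x_t,p_t)$. Let $\mathbb E_t$ denote the average over $p_t\sim\Delta_t$. For functions $F,g$ on $\mathcal X\times[0,1]$, define

$$
\mathrm{Err}_T(F)=\sum_{t=1}^T\mathbb E_t(y_t-p_t)F(z_t),\quad
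V_T(F)=\sum_{t=1}^T\mathbb E_t\,p_t(1-p_t)F(z_t),\quad
N_T(g)=\sum_{t=1}^T\mathbb E_t\,g(z_t)^2 .
$$

A kernel $k$ has RKHS $\mathcal F_k$, norm $\|\cdot\|_k$ and diagonal $\bar k(z)=k(z,z)$. We call it *normalized* if $\bar k\le1$. No continuity is assumed. Logarithms are natural unless marked otherwise.

### 2.1 Formal desiderata.

A *group* is a function $g$ that gives round $t$ the weight $g(z_t)^2$. Its *size* is $N_T(g)$. If $g$ is an indicator, then $g^2=g$ and the size is the expected number of rounds in the group. We seek bounds on $\mathrm{Err}_T(g^2f)$ that scale as $\sqrt{N_T(g)}$.

For real-valued $g$, the square cannot be replaced by an assumption that $g\ge0$. Take $x_t=t$ and the kernel $\mathbf 1[x=x']$, and set $y_t=1$ exactly when $\mathbb E_tp_t\le1/2$. Let $g$ equal $T^{-1/2}$ on the rounds with the more frequent outcome, and $0$ elsewhere. Then $\|g\|\le1$ and $\sum_tg(x_t)\le\sqrt T$, yet $|\mathrm{Err}_T(g)|\ge\sqrt T/4$ for every forecaster.

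## 3 Group-Conditional Outcome Indistinguishability and Applications to Link Prediction

### 3.1 The algorithm.

**Background.** For a finite-rank self-adjoint operator $X$ on a Hilbert space, let

$$
\Lambda(X)=\operatorname{tr}(e^X-I-X),\qquad \lambda(X)=\sup_{\|\xi\|\le1}\langle\xi,X\xi\rangle .
$$

Zero eigenvalues contribute nothing to $\Lambda$. We may therefore evaluate it on any finite-dimensional subspace containing the ranges of the operators involved, and the matrix facts of Appendix A apply. The function $\Lambda$ is nonnegative, and it is convex by (M1). Since $e^x\ge2x$, we have $e^x\le 2+2(e^x-1-x)$, and so

$$
e^{\lambda(X)}\le2+2\Lambda(X).\tag{2}
$$

**Description of algorithm.** The inputs are normalized kernels $k,k_1,k_2$, with canonical feature maps $\Phi,\Phi_1,\Phi_2$, and a sequence $1\ge\omega_1\ge\omega_2\ge\dots>0$.

In $\mathcal F_{k_1}\oplus\mathcal F_{k_2}$, put $a(z)=(\Phi_1(z),0)$ and $b(z)=(0,\Phi_2(z))$, and define

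$$
A(z)=a(z)b(z)^*+b(z)a(z)^* .
$$

Because $a\perp b$, we have $A^2=\bar k_2\,aa^*+\bar k_1\,bb^*$. In particular, $\|A\|\le1$ and $\operatorname{tr}A^2\le2$.

Call a scale $r\in\{0,1,2,\dots\}$ *active* in round $t$ if $4^r\le t$. Sums over $r$ run over the active scales. Set

$$
Z_r(z,y)=2^{-r}(y-p)A(z)-4^{-r}p(1-p)A(z)^2,\qquad w_{r,t}=\frac{\omega_t8^r}{2\sqrt t}.
$$

The weights are nonincreasing in $t$. Since $\sum_r2^r\le2\sqrt t$, they satisfy

$$
\sum_r4^{-r}w_{r,t}\le\omega_t.\tag{3}
$$

The state after round $t$ and its potential are

$$
u_t=\sum_{s=1}^t\mathbb E_s(y_s-p_s)\Phi(z_s),\qquad
X_{r,t}=\sum_{s=4^r}^t\mathbb E_sZ_r(z_s,y_s),\qquad
\Psi_t=\|u_t\|^2+\sum_rw_{r,t}\Lambda(X_{r,t}).
$$

Empty sums are zero. Given $x_t$, a forecast $p$ and an outcome $y$ would lead to the potential

$$
P_t(p,y)=\|u_{t-1}+(y-p)\Phi(x_t,p)\|^2+\sum_rw_{r,t}\,\Lambda\big(X_{r,t-1}+Z_r((x_t,p),y)\big).
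$$

> **The Any Group algorithm**
>
> For $t=1,2,\dots$:
>
> 1. Receive $x_t$. Let $S_t(p)$ be $P_t(p,1)-P_t(p,0)$, computed to additive accuracy $\omega_t/4$.
> 2. If $S_t(0)\le0$, forecast $0$. Otherwise, if $S_t(1)\ge0$, forecast $1$.
> 3. In the remaining case, bisect $[0,1]$, maintaining $q<q'$ with $S_t(q)>0\ge S_t(q')$, until $(q'-q)\max\{t^3,S_t(q)\}\le\omega_t/4$. Forecast $q$ with probability $\tau=-S_t(q')/(S_t(q)-S_t(q'))$, and $q'$ otherwise.
> 4. Receive $y_t$ and update the state.

Without the terms involving $\Lambda$, this is essentially the Any Kernel algorithm.

**Guarantees of algorithm.** All bounds in the next theorem hold for every sequence $(x_t,y_t)$.

**Theorem 3.1.** *Let $k$ and $\kappa$ be normalized kernels, and run the Any Group algorithm with $k_1=\kappa$ and $k_2=\kappa k$. The following hold for all $T\ge1$, $f\in\mathcal F_k$ and $g\in\mathcal F_\kappa$.*

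*(a) The global error satisfies*

$$
|\mathrm{Err}_T(f)|\le\|f\|_k\sqrt{\sum_{t=1}^T\omega_t+V_T(\bar k)} .
$$

*(b) If $N_T(g)>0$, then*

$$
|\mathrm{Err}_T(g^2f)|\le12\,\|f\|_k\|g\|_\kappa\sqrt{N_T(g)\log\frac{eT\|g\|_\kappa^2}{\omega_TN_T(g)}} .
$$

*(c) With $L_T=\log(eT/\omega_T)$,*

$$
|\mathrm{Err}_T(g^2f)|\le12\,\|f\|_k\Big(\|g\|_\kappa\sqrt{V_T(g^2\bar k)\,L_T}+\|g\|_\kappa^2L_T\Big).
$$

*Each $\Delta_t$ is supported on at most two points, at distance at most $t^{-3}$. Round $t$ uses $O(t\log(2t/\omega_t))$ kernel evaluations and $t^3\operatorname{polylog}(2t/\omega_t)$ arithmetic operations.*

Two choices of $\omega$ are of interest. With $\omega_t=1$, part (b) is Theorem 1.1. With $\omega_t=1/(t(t+1))$, part (a) implies (1) with its exact constant, and the logarithms in (b) and (c) increase by $O(\log T)$. For a kernel with $\bar k\le B$, where $B\ge1$, running with $k/B$ and $\omega_t=1/(Bt(t+1))$ likewise recovers (1).

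The proof has two steps. We first bound the potential, and then derive a bound for products of two tests.

**Lemma 3.2.** *For any normalized $k,k_1,k_2$ and every $t$,*

$$
\Psi_t\le V_t(\bar k)+\sum_{s\le t}\omega_s\le 5t/4 .
$$

*Proof.* Fix $z=(x_t,p)$ and let $Y\sim\mathrm{Ber}(p)$. For $|\alpha|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\mathbb E\exp\big(\alpha(Y-p)-\alpha^2p(1-p)\big)\le\big(1+\alpha^2p(1-p)\big)e^{-\alpha^2p(1-p)}\le1 .
$$

Applying this to each eigenvalue $\alpha$ of $2^{-r}A(z)$ shows that $\mathbb E\,e^{Z_r(z,Y)}\preceq I$. By (M2) and (M1), $\mathbb E\operatorname{tr}e^{X+Z_r(z,Y)}\le\operatorname{tr}e^X$ for any fixed $X$. Moreover,

$$
-\mathbb E\operatorname{tr}Z_r(z,Y)=4^{-r}p(1-p)\operatorname{tr}A(z)^2\le4^{-r}/2 .
$$

Hence $\mathbb E\,\Lambda(X+Z_r(z,Y))\le\Lambda(X)+4^{-r}/2$.

We also have $\mathbb E\|u_{t-1}+(Y-p)\Phi(z)\|^2=\|u_{t-1}\|^2+p(1-p)\bar k(z)$. The weights do not increase, and a newly active scale has $X_{r,t-1}=0$. Together with (3), this gives

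$$
\mathbb E\,P_t(p,Y)\le\Psi_{t-1}+p(1-p)\bar k(z)+\omega_t/2.\tag{4}
$$

For either outcome $y$,

$$
\begin{aligned}
P_t(p,y)&=\mathbb E\,P_t(p,Y)+(y-p)\big(P_t(p,1)-P_t(p,0)\big)\\
&\le\mathbb E\,P_t(p,Y)+(y-p)S_t(p)+\omega_t/4 .
\end{aligned}\tag{5}
$$

If the algorithm forecasts in Step 2, then $(y-p_t)S_t(p_t)\le0$. Otherwise, the bisection terminates because $S_t$ is bounded on $[0,1]$. The choice of $\tau$ ensures $\tau S_t(q)+(1-\tau)S_t(q')=0$, so

$$
\mathbb E_t(y-p_t)S_t(p_t)=\tau S_t(q)(q'-q)\le\omega_t/4 .
$$

By convexity of $\|\cdot\|^2$ and $\Lambda$, followed by (5) and (4),

$$
\Psi_t\le\mathbb E_tP_t(p_t,y_t)\le\Psi_{t-1}+\mathbb E_t\,p_t(1-p_t)\bar k(z_t)+\omega_t .
$$

Summing from $\Psi_0=0$ proves the lemma. ∎

**Proposition 3.3 (Products of tests).** *Run the algorithm with any normalized $k,k_1,k_2$. Suppose that $\|f_1\|_{k_1}\le1$, $\|f_2\|_{k_2}\le1$, and that $v\in(0,T]$ satisfies $v\ge\frac12V_T(\bar k_2f_1^2+\bar k_1f_2^2)$. Then*

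$$
|\mathrm{Err}_T(f_1f_2)|\le12\max\{L,\sqrt{vL}\},\qquad\text{where } L=\log\frac{eT}{\omega_Tv}.
$$

*Proof.* Put $\theta=\log(1/\omega_T)$. For $4^r\le t\le T$, Lemma 3.2 gives

$$
\Lambda(X_{r,t})\le\frac{5t}{4w_{r,t}}=\frac5{2\omega_t}\Big(\frac t{4^r}\Big)^{3/2}.
$$

By (2) and $\log 7<2$,

$$
\lambda(X_{r,t})\le2+\theta+\tfrac32\log(t/4^r).\tag{6}
$$

The vector $\xi=(f_1,f_2)/\sqrt2$ has norm at most $1$. The reproducing property gives, pointwise in $z$,

$$
\langle\xi,A\xi\rangle=f_1f_2,\qquad\langle\xi,A^2\xi\rangle=\tfrac12(\bar k_2f_1^2+\bar k_1f_2^2)\le1 .
$$

Let $\varepsilon_s=\mathbb E_s(y_s-p_s)f_1(z_s)f_2(z_s)$ and $\sigma_s=\mathbb E_s\,p_s(1-p_s)\langle\xi,A(z_s)^2\xi\rangle$. Then $0\le\sigma_s\le1/4$ and $\sum_{s\le T}\sigma_s\le v$. Bounding $\langle\xi,X_{r,t}\xi\rangle$ by (6) and multiplying by $2^r$ yields

$$
\sum_{s=4^r}^t\varepsilon_s\le2^{-r}\sum_{s=4^r}^t\sigma_s+2^r\Big(2+\theta+\tfrac32\log(t/4^r)\Big).\tag{7}
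$$

Fix $r$ with $4^r\le T$. We cover the rounds before $4^r$ using the earlier scales. For $r'<r$, apply (7) with scale $r'$ and $t=4^{r'+1}-1$. This block has $3\cdot4^{r'}$ rounds, so its error is at most

$$
2^{r'}\big(\tfrac34+2+\theta+\tfrac32\log4\big)\le2^{r'}(5+\theta).
$$

These blocks together contribute at most $2^r(5+\theta)$. Adding (7) with scale $r$ and $t=T$ gives

$$
\mathrm{Err}_T(f_1f_2)\le2^{-r}v+2^r\Big(7+2\theta+\tfrac32\log(T/4^r)\Big).\tag{8}
$$

Note that $L=1+\theta+\log(T/v)\ge1$. Let $\rho=\max\{1,\sqrt{v/L}\}\le\sqrt T$, and choose $r$ with $2^r\le\rho<2^{r+1}$. The first term of (8) is at most $2\sqrt{vL}$. Since $T/4^r\le4LT/v$, the bracket in (8) is at most

$$
7+\tfrac32\log4+2(L-1)+\tfrac32\log L\le10L .
$$

The second term is therefore at most $10L\rho=10\max\{L,\sqrt{vL}\}$. Replacing $f_1$ by $-f_1$ handles the other sign. ∎

*Proof of Theorem 3.1.* Part (a) follows from $\mathrm{Err}_T(f)=\langle f,u_T\rangle$, the inequality $\|u_T\|^2\le\Psi_T$, and Lemma 3.2.

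Parts (b) and (c) are homogeneous in $f$ and in $g$, so assume $\|f\|_k=\|g\|_\kappa=1$. Take $f_1=g$ and $f_2=gf$. By (K2), $\|f_2\|_{\kappa k}\le1$. By (K1), $f^2\le\bar k$, and hence

$$
\tfrac12(\bar k_2f_1^2+\bar k_1f_2^2)=\tfrac12\,\bar\kappa\,g^2(\bar k+f^2)\le g^2\bar k.\tag{9}
$$

For (b), inequality (9) lets us apply Proposition 3.3 with $v=N_T(g)\le T$. If $v\ge L$, the resulting bound is $12\sqrt{vL}$. If $v<L$, then $|f|\le1$ gives $|\mathrm{Err}_T(g^2f)|\le v\le\sqrt{vL}$ directly.

For (c), apply the proposition with $v=\max\{1,V_T(g^2\bar k)\}$ and use $1\le L\le L_T$.

It remains to bound the running time. Each operator $X$ appearing inside $\Lambda$ in $P_t(p,y)$ has rank at most $4t$. Since $\|Z_r\|\le5/4$, its eigenvalues are at least $-2t$, and (2) gives $e^{\lambda(X)}\le7+7\Lambda(X_{r,t-1})$. Thus

$$
\Lambda(X)\le4t\big(7+7\Lambda(X_{r,t-1})+2t\big).
$$

By (3), $\sum_rw_{r,t}\le t$. Combined with $\Psi_{t-1}\le5t/4$, this shows that $0\le P_t=O(t^3)$. The bisection therefore takes $O(\log(2t/\omega_t))$ steps.

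Each such $X$ has the form $\sum_{\alpha,\beta}C_{\alpha\beta}\,\nu_\alpha\nu_\beta^*$. Here $C$ is an explicit symmetric matrix, and the $\nu_\alpha$ are the at most $4t$ vectors $a(z),b(z)$ at past support points and the trial point. Their Gram matrix $\Gamma$ consists of kernel values and zeros. The nonzero eigenvalues of $X$ are those of $\Gamma^{1/2}C\,\Gamma^{1/2}$. One evaluation of $S_t$ therefore needs $O(t)$ new kernel values and $O(\log 2t)$ symmetric eigenvalue computations of order at most $4t$, each to accuracy inverse polynomial in $2t/\omega_t$. ∎

**Discussion.** Since the theorem holds for all $g$ at once, an auditor may choose the group after seeing the transcript. For an indicator $g$, the quantity $V_T(g^2\bar k)$ in (c) is the sum in (1) restricted to the group. Relative to the Any Kernel algorithm, there are two costs. We need a known bound on the kernels, and the arithmetic per round is $\widetilde O(t^3)$ instead of $\widetilde O(t)$.

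**Remark 3.4 (Realized forecasts).** Suppose the state is updated with the drawn forecast instead of the average over $\Delta_t$. The outcome is chosen without seeing the draw, so the proof of Lemma 3.2 gives $\mathbb E\Psi_t\le5t/4$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\Psi_t\le\frac{5t}4\cdot\frac{t(t+1)}\delta$ for all $t$. On this event, (b) and (c) hold for the realized sums, for all $T,f,g$, with $\omega_T$ replaced by $\delta\omega_T/(T(T+1))$.

### 3.2 Specializing the Any Group algorithm to link prediction.

From now on we take $\omega_t=1$. In each corollary, $k$ is an arbitrary normalized kernel and the bound holds for all $f\in\mathcal F_k$. For example, $k$ may be the embeddedness or neighborhood-isomorphism kernel of [DHIPT24].

**Similarity neighborhoods.** Let $\zeta$ map a pair of nodes and the surrounding graph to a Euclidean space of any dimension, for instance through a graph neural network. The forecasts can be made valid around every point of that space.

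**Corollary 3.5.** *Take $\kappa(z,z')=e^{-\|\zeta(x)-\zeta(x')\|^2/2}$. For every center $c$, with $n_c=\sum_{t\le T}e^{-\|\zeta(x_t)-c\|^2}$,*

$$
\Big|\sum_{t=1}^Te^{-\|\zeta(x_t)-c\|^2}\,\mathbb E_t(y_t-p_t)f(z_t)\Big|\le12\,\|f\|_k\sqrt{n_c\log(eT/n_c)} .
$$

*Proof.* The function $g=e^{-\|\zeta(x)-c\|^2/2}$ is the inner product of the Gaussian feature vector of $\zeta(x)$ with that of $c$, which has norm $1$. So $\|g\|_\kappa\le1$ by (K3). Apply Theorem 3.1(b), whose right side increases with $\|g\|_\kappa$. ∎

**Group membership tests.** Let $\mathcal B$ be a possibly infinite family of indicator functions on $\mathcal X$, at most $m$ of which equal $1$ at any point. Fix a partition of $[0,1]$ into bins.

**Corollary 3.6.** *Take $\kappa(z,z')=\mathbf 1[p,p'\text{ share a bin}]\cdot\frac1m\sum_{\gamma\in\mathcal B}\gamma(x)\gamma(x')$. Let $\sum_\gamma\alpha_\gamma\gamma$ be any finite linear combination that is $\{0,1\}$-valued on $x_1,\dots,x_T$. Let $g$ be its product with the indicator of a bin, and let $n=N_T(g)>0$. Then*

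$$
|\mathrm{Err}_T(gf)|\le12\,\|f\|_k\|\alpha\|_2\sqrt{mn\log\big(em\|\alpha\|_2^2\,T/n\big)} .
$$

*Proof.* By (K3), $\|g\|_\kappa^2\le m\|\alpha\|_2^2$. Also $g^2=g$ on the observed points. Apply Theorem 3.1(b). ∎

The coefficients may be negative. For example, take all pairs inside a firm and remove the pairs inside any $s$ of its disjoint teams. Then $\|\alpha\|_2^2=s+1$, and the error scales with the square root of the number of *remaining* rounds. Subtracting separate guarantees for the firm and the teams would leave an error that scales with the square root of the size of the firm.

**Network topology tests.** Proposition 3.3 also controls the predicted number of links across every cut.

**Corollary 3.7.** *Run the algorithm with $k_1=\mathbf 1[i=i']$ and $k_2=\mathbf 1[j=j']\cdot k$. Let $K,K'$ be nonempty finite sets of nodes, and let $D\in[1,T]$. Suppose that $i_t\in K$ in at most $D|K|$ rounds and $j_t\in K'$ in at most $D|K'|$ rounds. Then, with $L=\log(eT/D)$,*

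$$
\big|\mathrm{Err}_T\big(\mathbf 1[i\in K,\,j\in K']\,f\big)\big|\le12\,\|f\|_k\sqrt{|K||K'|}\,\max\{L,\sqrt{DL}\} .
$$

*Proof.* For $\|f\|_k=1$, apply Proposition 3.3 with $f_1=\mathbf 1[i\in K]/\sqrt{|K|}$, $f_2=\mathbf 1[j\in K']f/\sqrt{|K'|}$ and $v=D$. ∎

For these tests, (1) with the product kernel gives order $\|f\|_k\sqrt{|K||K'|T}$. Up to logarithms, the corollary replaces the total number of queries by the number of queries per node.

**Comparison to prior work.** For a short explicit list of groups, the methods of [BL20, NRRX23, Oko26] remain preferable, since they depend only logarithmically on the length of the list. Self-normalized inequalities [APS11] offer another route to size-dependent bounds. They pay for a log-determinant of the Gram matrix, which can be linear in $T$ for the kernels above. Theorem 3.1 has no such term.

## 4 Group-Conditional Online Omniprediction

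Consider a loss $\ell(x,\hat y,y)$, a post-processing $\pi_\ell(x,p)$, a comparator $h$ and a group $g$ with $N_T(g)>0$. Define

$$
\mathrm{Reg}_T(g,\ell,h)=\sum_{t=1}^T\mathbb E_t\,g(z_t)^2\big[\ell(x_t,\pi_\ell(z_t),y_t)-\ell(x_t,h(x_t),y_t)\big]
$$

and

$$
\mathcal R_T(g)=\|g\|_\kappa\sqrt{N_T(g)\log\frac{eT\|g\|_\kappa^2}{N_T(g)}} .
$$

The algorithm is run as in Theorem 3.1, with $\omega_t=1$ and any normalized $\kappa$.

### 4.1 From indistinguishability to omniprediction on every group.

Write $\partial\ell(x,\hat y)=\ell(x,\hat y,1)-\ell(x,\hat y,0)$. The loss OI argument of [GHKRW23] works round by round, so it is unaffected by nonnegative weights.

**Theorem 4.1.** *For $\ell\in\mathcal L$, let $\pi_\ell(x,p)$ minimize $\mathbb E_{Y\sim\mathrm{Ber}(p)}\ell(x,\cdot,Y)$. Suppose that*

$$
F_{\ell,h}(x,p)=\partial\ell(x,\pi_\ell(x,p))-\partial\ell(x,h(x))
$$

*satisfies $\|F_{\ell,h}\|_k\le B$ for all $\ell\in\mathcal L$ and $h\in\mathcal H$. Then $\mathrm{Reg}_T(g,\ell,h)\le12B\,\mathcal R_T(g)$ for all $T,\ell,h$ and $g\in\mathcal F_\kappa$.*

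*Proof.* We have $\ell(x,\hat y,y)=\mathbb E_{Y\sim\mathrm{Ber}(p)}\ell(x,\hat y,Y)+(y-p)\partial\ell(x,\hat y)$. By the choice of $\pi_\ell$, the loss difference in each round is at most $(y-p)F_{\ell,h}(x,p)$. Hence the regret is at most $\mathrm{Err}_T(g^2F_{\ell,h})$, and Theorem 3.1(b) applies. ∎

The kernel decision OI and kernel hypothesis OI conditions of [DHIPT24, Theorem 4.9] imply this hypothesis. Normalize their two kernels and let $k$ be the average. Then (K2) gives $B\le\sqrt2(B_{\mathrm{KDOI}}+B_{\mathrm{KHOI}})$. So every instance of their theorem now has a version for each group, at that group's scale.

### 4.2 All convex Lipschitz losses.

Let $\mathcal L_{\mathrm{cvx}}$ consist of all losses $\ell:[0,1]\times\{0,1\}\to\mathbb R$ that are convex and $1$-Lipschitz in the first argument. For these losses, it suffices that the comparators themselves lie in an RKHS. We combine the use of convexity in [GKRSW22] with a decomposition into thresholds as in [OKK25].

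**Theorem 4.2.** *Fix $T$, let $J=\lceil\log_2T\rceil$, and let $k_0$ be a normalized kernel on $\mathcal X$. There is a normalized kernel $k$, computable with one call to $k_0$ and $O(J+1)$ further operations, with the following property. Each $\ell\in\mathcal L_{\mathrm{cvx}}$ has a post-processing $\pi_\ell$ such that*

$$
\mathrm{Reg}_T(g,\ell,h)\le146\,(J+1)(1+\|h\|_{k_0})\,\mathcal R_T(g)
$$

*for all $g\in\mathcal F_\kappa$ and all $[0,1]$-valued $h\in\mathcal F_{k_0}$.*

*Proof.* We first construct monotone functions $\pi:[0,1]\to[0,1]$ and $s_0,s_1:[0,1]\to[-1,1]$ such that, for all $p,\hat y,y$,

$$
\ell(\pi(p),y)-\ell(\hat y,y)\le(y-p)\big(s_1(p)-s_0(p)\big)\big(\pi(p)-\hat y\big).\tag{10}
$$

Suppose first that both functions $\ell_y=\ell(\cdot,y)$ are continuously differentiable and strictly convex. Let $\pi(p)$ minimize $p\ell_1+(1-p)\ell_0$, and let $s_y=\ell_y'\circ\pi$. By convexity, the left side of (10) is at most

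$$
s_y\cdot(\pi-\hat y)=\big(ps_1+(1-p)s_0\big)(\pi-\hat y)+(y-p)(s_1-s_0)(\pi-\hat y).
$$

The first term on the right is nonpositive by first-order optimality. This proves (10).

For monotonicity, assume $\pi(0)\le\pi(1)$, the other case being symmetric. Every $\pi(p)$ lies in $[\pi(0),\pi(1)]$, and $\ell_1-\ell_0$ is strictly decreasing on that interval. For $p<p'$, adding the two optimality inequalities gives $(\ell_1-\ell_0)(\pi(p'))\le(\ell_1-\ell_0)(\pi(p))$. Thus $\pi$ is monotone, and so are $s_0$ and $s_1$.

A general $\ell\in\mathcal L_{\mathrm{cvx}}$ is a uniform limit of such losses: take Bernstein polynomials and mix in a vanishing multiple of $\hat y^2/2$. By Helly's selection theorem, the corresponding triples $(\pi,s_0,s_1)$ converge pointwise to monotone functions along a subsequence. Inequality (10) passes to the limit.

We now define the kernel. Let $\mathcal D$ be the dyadic cells of $[0,1]$ at levels $0,\dots,J$, half-open except at $1$. Set

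$$
k_{\mathrm{dy}}(p,p')=\frac1{J+1}\sum_{I\in\mathcal D}\mathbf 1[p,p'\in I],\qquad k=k_{\mathrm{dy}}\cdot\frac{1+k_0}2 .
$$

Let $\bar p$ be the left endpoint of the smallest cell containing $p$, and put $\pi_\ell(p)=\pi(\bar p)$.

For $0\le i<2^J$, the interval $[i2^{-J},1]$ is a disjoint union of at most $J+1$ cells. By (K3), its indicator has $k_{\mathrm{dy}}$-norm at most $J+1$. Expanding in these indicators, any function $p\mapsto\varphi(\bar p)$ has norm at most $(J+1)(|\varphi(0)|+\mathrm{TV}(\varphi))$, where $\mathrm{TV}$ is total variation.

Both $s_1-s_0$ and $(s_1-s_0)\pi$ are bounded by $2$ and have total variation at most $6$. By (K2), the function

$$
F(x,p)=\big(s_1(\bar p)-s_0(\bar p)\big)\big(\pi(\bar p)-h(x)\big)
$$

therefore satisfies $\|F\|_k\le8\sqrt2(J+1)(1+\|h\|_{k_0})$.

Finally, apply (10) at $\bar p$, and use $|F|\le2$ and $|p-\bar p|\le1/T$. This gives

$$
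\mathrm{Reg}_T(g,\ell,h)\le\mathrm{Err}_T(g^2F)+2N_T(g)/T .
$$

The first term is at most $144(J+1)(1+\|h\|_{k_0})\mathcal R_T(g)$ by Theorem 3.1(b). The second is at most $2\mathcal R_T(g)$, because $N_T(g)\le T\|g\|_\kappa^2$. ∎

## 5 Lower Bounds

### 5.1 The Any Kernel algorithm can fail on a small group.

The following example shows that the weakness of (1) on small groups is a property of the algorithm, and not only of its analysis.

**Proposition 5.1.** *There are a normalized kernel $\kappa$ and an indicator $g$ with $\|g\|_\kappa\le\sqrt2$ such that the following holds. For every $n\ge1$, on some sequence of length $T=32n^2+n$, the Any Kernel algorithm with kernel $\kappa$ has $|\mathrm{Err}_T(g)|=N_T(g)=n$.*

*Proof.* Let $\mathcal X$ consist of the points $x=(\nu,\beta)/\sqrt2$, where $\nu\in\mathbb R^2$ is a unit vector and $\beta\in\{0,1\}$. Take the linear kernel and $g(x)=\beta$.

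With $u=\sum_{s<t}(y_s-p_s)x_s$, the Any Kernel algorithm examines the function $p\mapsto\langle u,x_t\rangle+\frac12\|x_t\|^2(1-2p)$. It forecasts $1$ if this function is positive at both endpoints, and bisects for a root if the signs differ.

For $32n^2$ rounds, choose $\beta=0$ and $x_t\perp u$. The forecast is $1/2$, and $\|u\|^2$ grows by $1/8$ whatever the outcome. At the end, $u=(2n\nu,0)$ for some unit vector $\nu$.

Now present $x=(\nu,1)/\sqrt2$ with outcome $0$ for $n$ rounds. The quantity $\langle u,x\rangle$ starts at $\sqrt2n$ and falls by $1$ per round, so it exceeds $1/2$ at the start of each of these rounds. All $n$ forecasts equal $1$. ∎

On the same sequence, Theorem 3.1 with $k\equiv1$ gives error $O(\sqrt{n\log 2n})$.

### 5.2 Optimality of the rate.

Let $x=(i,j)$ range over pairs of nodes in $\mathbb N$, and take

$$
\kappa=\tfrac12\big(\mathbf 1[i=i']+\mathbf 1[j=j']\big),\qquad k=pp'+(1-p)(1-p').
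$$

A *$d$-node group* is an indicator $\mathbf 1[i\in K]$ or $\mathbf 1[j\in K]$ with $|K|\le d$. By (K3), its squared norm is at most $2d$, and the tests $1-p$ and $-p$ have norm at most $1$. On $d$-node groups of size at most $n\le T$, Theorem 3.1(b) and the trivial bound give error at most

$$
\min\big\{n,\ 12\sqrt{2dn\log(2edT/n)}\big\}\tag{11}
$$

for both tests.

**Theorem 5.2.** *Let $1\le d\le n\le T$ be integers. For every forecaster, possibly randomized, there are a fixed sequence $(x_t,y_t)_{t\le T}$, a $d$-node group $g$ of size at most $n$, and a test $f\in\{1-p,\,-p\}$ such that*

$$
\mathbb E\sum_{t=1}^T(y_t-p_t)g(x_t)f(p_t)\ge\frac1{1000}\min\big\{n,\sqrt{dn\log(eT/n)}\big\}.
$$

This matches (11) up to a constant whenever $d\le(eT/n)^{O(1)}$, and in particular for $d=1$ and all $n\le T$. For larger $d$, a gap of at most $O(\sqrt{\log 2d})$ remains.

Affine tests of the forecast were used for lower bounds without groups in [QZ24, JG26]. To obtain the logarithm, we set overlapping groups against each other.

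*Proof.* We first show that, for any integer $M\ge1$, a sequence of $nM$ rounds forces expected error at least

$$
\frac{\eta n}{243},\qquad\text{where }\eta=\min\Big\{1,\ 2\sqrt{\log(eM)/n}\Big\},\tag{12}
$$

on some one-node group of size at most $n$.

*The construction.* We generate a random sequence that ignores the forecasts. There are $M$ left nodes, each serving as $i_t$ for $n$ consecutive rounds. Each left node has a weight, initially $1$.

For each $l\in\mathbb Z$ there is a separate supply of right nodes of weight $2^l$. The nodes in a supply are used in order, and each is retired after $n$ uses.

In round $t$, let $W_t$ be the current weight of $i_t$, and let $U_t$ be the power of two with $U_t\le W_t<2U_t$. Take $j_t$ to be the current right node of weight $U_t$. Draw

$$
y_t\sim\mathrm{Ber}(q_t),\qquad q_t=\frac{W_t}{W_t+U_t}\in\big[\tfrac12,\tfrac23\big),
$$

and multiply the weight of $i_t$ by $1+\eta(y_t-q_t)$. The weight of each left node is then a positive martingale with mean $1$.

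For a node $\nu$ that is used, let $c(\nu)$ be its final weight. Let $E(\nu)$ be its error $\sum(y_t-p_t)f(p_t)$ over the rounds in which it appears, with $f=1-p$ for left nodes and $f=-p$ for right nodes.

*The weighted error is large.* Round $t$ contributes $(y_t-p_t)\big(c(i_t)(1-p_t)-U_tp_t\big)$ to $\sum_\nu c(\nu)E(\nu)$. Given everything through round $t$, the mean of $c(i_t)$ is $W_t(1+\eta(y_t-q_t))$. Hence, given the earlier rounds and $p_t$, the contribution has mean

$$
(W_t+U_t)(q_t-p_t)^2+\eta W_t\,q_t(1-q_t)(1-p_t).
$$

Both terms are nonnegative. If $p_t\le5/6$, the second is at least $\eta W_t\cdot\frac29\cdot\frac16$. If $p_t>5/6$, the first is at least $\frac32W_t\cdot\frac1{36}$. In either case the mean is at least $\eta W_t/27$. Since $\mathbb EW_t=1$,

$$
\mathbb E\sum_\nu c(\nu)E(\nu)\ge\eta nM/27.\tag{13}
$$

*The total weight is small.* The left nodes have expected total weight $M$. The retired right nodes have total weight at most $\frac1n\sum_tU_t$, whose mean is at most $M$.

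Each supply has at most one further used node. These nodes together weigh at most $2W^*$, where $W^*=\max_tW_t$. Doob's $L^2$ inequality, applied to each left node, gives

$$
\mathbb E(W^*)^2\le4M(1+\eta^2/4)^n\le4eM^2 .
$$

Therefore

$$
\mathbb E\sum_\nu c(\nu)\le(2+4\sqrt e)M\le9M.\tag{14}
$$

The weights depend only on the sequence. In (13), we may therefore replace each $E(\nu)$ by its mean over the forecaster's randomness on that sequence. Comparing (13) with (14) shows that one of these means is at least $\eta n/243$. This proves (12).

*General $d$.* Put $n'=\lfloor n/d\rfloor\ge n/(2d)$ and $M=\lfloor T/n\rfloor$. Then $dn'M\le T$ and $\log(eM)\ge\frac12\log(eT/n)$.

Apply (12), with $n'$ in place of $n$, to $d$ consecutive blocks on disjoint sets of nodes. This is valid because, once the earlier blocks are fixed, the forecaster acts on the next block as a randomized forecaster. Fill any remaining rounds with fresh nodes.

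Each block yields a node that appears at most $n'$ times and has expected error at least

$$
\frac1{243}\min\Big\{\frac n{2d},\ \sqrt{\frac nd\log\frac{eT}n}\Big\}.
$$

At least $d/2$ of these nodes lie on the same side, and so share the same test. Let $K$ be the set of these nodes. The corresponding group has size at most $n$, and its expected error is the sum of theirs. This sum is at least $\frac1{972}\min\{n,\sqrt{dn\log(eT/n)}\}$. ∎

## A Background on Kernels and Trace Functions

We use three standard facts about kernels on a common domain [Aro50; SC08, Chapter 4].

- **(K1)** The canonical feature map $\Phi(z)=k(\cdot,z)$ satisfies $f(z)=\langle f,\Phi(z)\rangle$ for all $f\in\mathcal F_k$. Hence $f(z)^2\le\|f\|_k^2\,\bar k(z)$.
- **(K2)** Products, sums and positive multiples of kernels are kernels. Their norms satisfy $\|f_1f_2\|_{k_1k_2}\le\|f_1\|_{k_1}\|f_2\|_{k_2}$, $\ \|f_1+f_2\|_{k_1+k_2}^2\le\|f_1\|_{k_1}^2+\|f_2\|_{k_2}^2$, and $\|f\|_{ck}=\|f\|_k/\sqrt c$.
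- **(K3)** If $k(z,z')=\langle\psi(z),\psi(z')\rangle$ for a map $\psi$ into a Hilbert space, then each function $z\mapsto\langle\alpha,\psi(z)\rangle$ lies in $\mathcal F_k$ and has norm at most $\|\alpha\|$.

We also use two facts about finite symmetric matrices.

- **(M1)** If $\phi:\mathbb R\to\mathbb R$ is convex, then $X\mapsto\operatorname{tr}\phi(X)$ is convex. If $X\preceq X'$, then $\operatorname{tr}e^X\le\operatorname{tr}e^{X'}$ [Car10, Section 2].
- **(M2)** For a fixed $X$ and a random $Z$ taking finitely many values, $\mathbb E\operatorname{tr}e^{X+Z}\le\operatorname{tr}\exp(X+\log\mathbb E\,e^Z)$. This is a consequence of Lieb's concavity theorem [Tro12, Corollary 3.3].
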